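\documentclass[12pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\operatorname{dist}}

\title{Near-minimax rates for clamped masked autoregressive flows, with an application to posterior clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Martingale posteriors for density-based clustering have been implemented with masked autoregressive flows, but their contraction theory takes a sup-norm rate for the trained flow as an assumption. We prove rates for these flows in every fixed dimension $p\ge2$, for densities with exponential tails and a $\beta$-H\"older square root. Twelve affine layers suffice for all $p$ and $\beta$, provided the log-scales are clamped and the networks inside the layers grow with the sample size. A global maximizer of the size-penalized likelihood attains the minimax Hellinger rate up to logarithms, without knowledge of $\beta$. With sixteen layers it also adapts to a sparse graphical structure in unknown linear coordinates. An additional penalty on the distance to a kernel pilot gives the exact minimax sup-norm rate $(\log n/n)^{\beta/(2\beta+p)}$. For softplus networks and a very small learning rate, the score-based martingale posterior inherits these rates, and its cluster tree inherits the sup-norm rate. The clamp matters: for unclamped flows with $p\ge4$, we exhibit an open set of parameters in which resampling almost surely has no limit, at any learning rate. The main tool is a twelve-layer simulation of regular nonlinear triangular maps that is uniformly accurate at the level of densities and has polylogarithmic overhead.
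\end{abstract}

\section{Introduction}

A martingale posterior distribution (MPD) expresses uncertainty by repeatedly simulating a future observation and updating an estimate with it \citep{fong2023}. When the update is a step along the score \citep{holmes2023,fongyiu2024,cui2025}, the method can be run on neural networks \citep{zhumekenov2026}. \citet{bw2026} use it for density-based clustering. They train a masked autoregressive flow \citep[MAF,][]{papamakarios2017} with twelve or sixteen layers, resample its weights, and cluster each resampled density. They show that the clusters contract if the trained density converges in sup norm at some rate, and they leave open the problem of finding such a rate for the architecture they use. Sup-norm contraction is also an assumption in the Bayesian clustering theories of \citet{buch2024} and \citet{liwade2026}.

The difficulty lies in the architecture. Statistical rates are known for triangular flows whose components are general monotone functions \citep{wang2022,irons2022} and for neural differential equations \citep{marzouk2024}. There one approximates a smooth transport map or velocity field directly. A MAF layer, however, is affine in the coordinate it updates, and none of its networks sees all $p$ coordinates. Nonlinearity in a coordinate can arise only from the interaction of several layers.

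The approximation theory for affine layers does not fill this gap. \citet{teshima2020} prove universality in distribution with unrestricted depth, and \citet{koehler2021} prove Wasserstein universality with three coupling layers. \citet{draxler2024} measure convergence by the gain from one further layer, and \citet{gu2025} sketch an argument for $L^1$ universality of three autoregressive layers. Other constructions pad the data with extra coordinates \citep{huang2020,lyu2022}. None of these results gives an estimation rate. Moreover, an approximation that is wrong on a thin set is of little use for clustering, because a thin bridge merges two clusters.

We obtain the following results for fixed $p\ge2$ and densities with exponential tails and a $\beta$-H\"older square root. No lower bound on the density is required.
\begin{enumerate}
\item A twelve-layer MAF with clamped log-scales approximates such a density uniformly, and in Kullback--Leibler divergence, with as many weights as a spline approximation has coefficients, up to logarithms (Theorem~\ref{thm:approx}).
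\item Size-penalized maximum likelihood over these flows attains the minimax Hellinger rate up to logarithms, adaptively in $\beta$. With sixteen layers, $p$ is replaced in the rate by a structural dimension. Adding a sup-norm penalty towards a kernel pilot gives the exact minimax sup-norm rate (Theorem~\ref{thm:rates}).
\item For softplus networks and a very small learning rate, the MPD contracts at the same rates. This yields explicit rates for the cluster tree and, if $\beta>1$, for the clusters at a regular level (Theorem~\ref{thm:mpd}).
\end{enumerate}
The networks inside the layers grow with $n$, and the estimators are global optimizers. We make no claim about gradient training or frequentist coverage. We also show that a small learning rate does not by itself make resampling converge. Without the clamp, and for $p\ge4$, resampling almost surely has no limit in an explicit open set of parameters (Theorem~\ref{thm:diverge}).

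The central step is Theorem~\ref{thm:sim}, which simulates a regular nonlinear triangular map with twelve affine layers. It rests on three devices. First, two affine layers apply a nonlinear function of one variable, at the price of swapping two coordinates. This is a smooth relative of the squeezing construction of \citet{koehler2021}. Second, an identity for periodic maps expresses a monotone function of two variables through three functions of one variable, with no exceptional set. Third, pairing the coordinates from the center outwards lets all pairs share the same layers.

Section~\ref{sec:method} describes the procedure and Section~\ref{sec:theory} states the rates. Section~\ref{sec:app} gives two examples, and Section~\ref{sec:disc} discusses what remains open. All proofs are in the Supplementary Material.

\section{Methodology}\label{sec:method}

Let $X_1,\dots,X_n$ be i.i.d.\ with density $f_*$ on $\R^p$, where $p\ge2$ is fixed. We write $\varphi$ for the standard normal density in any dimension, $\Phi$ for the normal distribution function, $\lambda$ for Lebesgue measure, and $H(f,g)=\|\sqrt f-\sqrt g\|_2$ for the Hellinger distance. As in \citet{bw2026}, we first train and resample a density, and then cluster the resampled densities.

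\subsection{Density uncertainty}

A \emph{lower layer} is a map $T:\R^p\to\R^p$ of the form
\[
T(x)_j=\{x_j-m_j(x_{<j})\}\exp\{-a_j(x_{<j})\},\qquad j=1,\dots,p.
\]
In an \emph{upper layer}, the shift $m_j$ and the log-scale $a_j$ depend on $x_{>j}$ instead. A MAF with $L$ layers is $G_\theta=T_L\circ\dots\circ T_1$, where odd layers are lower and even layers are upper. This is equivalent to reversing the coordinates between layers. Its density is $f_\theta=\varphi(G_\theta)\det\partial G_\theta$, where the determinant is the product of all the factors $e^{-a_j}$.

Each $m_j$ is a feedforward network with an affine output layer. The activation is either ReLU, $\sigma(t)=t_+$, or softplus, $\sigma(t)=\log(1+e^t)$. The flow is \emph{unclamped} if each $a_j$ is also such a network. It is \emph{clamped at $\Lambda$} if each $a_j$ is such a network followed by
\[
\chi_\Lambda(t)=\sigma(t+\Lambda)-\sigma(t-\Lambda)-\Lambda .
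\]
This function is 1-Lipschitz and satisfies $|\chi_\Lambda|\le\Lambda$ and $|\chi_\Lambda(t)-t|\le e^{|t|-\Lambda}$. The networks of one layer can be placed side by side to form the usual masked network. The vector $\theta$ collects all weights, including biases, and its \emph{size} $S(\theta)$ is the number of nonzero entries.

Given a trained value $\theta_0$ and a learning rate $\eta_0>0$, predictive resampling is the recursion
\begin{equation}\label{eq:rec}
Y_k\sim f_{\theta_{k-1}},\qquad
\theta_k=\theta_{k-1}+\frac{\eta_0}{n+k-1}\,s(Y_k;\theta_{k-1}),
\end{equation}
where $s(y;\theta)=\nabla_\theta\log f_\theta(y)$. We write $\Pi_n(\mathcal A)$ for the probability, given the data, that $\theta_k$ converges and the density of its limit belongs to $\mathcal A$. Thus a statement $\Pi_n(\mathcal A)\to1$ includes convergence of the recursion.

We first explain why we clamp. Number the coordinates in the order used by the last layer of an unclamped flow, and let $e_j$ be the $j$th unit vector. The log-scales of that layer have slopes at infinity
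\[
\ell_j^\pm=\lim_{t\to\infty}a_{j+1}(\pm te_j)/t,\qquad j=1,\dots,p-1,
\]
which are continuous in $\theta$. Let $\mathcal U$ be the open set of parameters such that, for some $j\le p-3$,
\[
\max(\ell_j^+,\ell_j^-)>0,\qquad(\ell_{j+1}^+,\ell_{j+1}^-)\ne(0,0),\qquad(\ell_{j+2}^+,\ell_{j+2}^-)\ne(0,0).
\]

\begin{theorem}\label{thm:diverge}
Fix an unclamped architecture with $p\ge4$ and $L\ge1$. For $\theta\in\mathcal U$, we have $\E_{Y\sim f_\theta}|s(Y;\theta)|^q=\infty$ for every $q>0$. For every $n$, every $\eta_0>0$ and every starting point, the recursion \eqref{eq:rec} has probability zero of eventually remaining in a compact subset of $\mathcal U$. In particular, it almost surely does not converge to a point of $\mathcal U$.
\end{theorem}

The result holds under any convention for the derivative of ReLU at zero. The set $\mathcal U$ is large. If no pair of slopes vanishes and the log-scale outputs receive independent random signs, it has probability at least $1-2^{-(p-3)}$. On $\mathcal U$, the moment conditions in Theorems 1 and 3 of \citet{bw2026} fail. Finite runs remain well defined, but they do not approach a limit in $\mathcal U$.

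We therefore work with the following class. A flow has \emph{type $(L,\Lambda)$} if it has $L$ layers clamped at $\Lambda$, each network has at most $\Lambda$ hidden layers, and all weights lie in $[-e^\Lambda,e^\Lambda]$. Let $\Theta_n$ be the set of flows of this type whose hidden layers have width $n$. Our baseline estimator $\hat\theta$ is any measurable minimizer over $\Theta_n$, to within $1/n$, of
\begin{equation}\label{eq:crit}
-\frac1n\sum_{i=1}^n\log f_\theta(X_i)+\frac{\Lambda^3S(\theta)}n+J_n(\theta).
\end{equation}
We consider two choices of the last term. One is $J_n=0$. The other is
\begin{equation}\label{eq:J}
J_n(\theta)=\Lambda^4\|f_\theta-\tilde f_n\|_\infty^2,
\end{equation}
where $\tilde f_n$ is a bounded pilot estimator. The second choice rules out thin bridges and spikes, which the likelihood may not detect.

\subsection{Clustering uncertainty}

The clusters of $f$ at level $c$ are the path components of $\{f\ge c\}$. The whole cluster tree is encoded by the merge heights \citep{eldridge2015}
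\[
M_f(x,y)=\sup_\gamma\min_{t\in[0,1]}f(\gamma(t)),
\]
where $\gamma$ ranges over paths from $x$ to $y$. At a single level, we call a cluster \emph{retained} if it contains a point with $f\ge c+1/\log n$. This is a simple form of pruning \citep{chaudhuri2014}. Applying these maps to draws from $\Pi_n$ gives the posterior of the tree and of the retained clusters.

\section{Theoretical guarantees}\label{sec:theory}

We proceed from approximation to estimation, and then to contraction. Objects may depend on $n$, and bounds are meant for all large $n$. A quantity is \emph{polylogarithmic} if it is at most $(\log n)^C$, and \emph{moderate} if it is at most $\exp\{(\log n)^C\}$, for an exponent $C$ independent of $n$.

\begin{definition}\label{def:complexity}
Let $1\le S\le n$. A function $u$ of a fixed number $k$ of variables has \emph{complexity $S$} if the following hold on $[-M,M]^k$ for every moderate $M\ge1$:
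\begin{enumerate}
\item[(i)] $u$ is bounded and Lipschitz, with moderate constants;
\item[(ii)] $u$ is within $1/M$ of a ReLU network with polylogarithmic depth, moderate weights, and size at most $S$ times a polylogarithmic factor.
\end{enumerate}
\end{definition}

Label the coordinates of $\R^p$, from left to right, as $(x_m,\dots,x_1,x_0,y_1,\dots,y_m)$, omitting $x_0$ when $p$ is even. The \emph{center-out order} is $x_0,x_1,y_1,\dots,x_m,y_m$.

\begin{definition}\label{def:regular}
Let $K\ge2$, and write $z_1,\dots,z_p$ for the coordinates in center-out order. A map $F:\R^p\to\R^p$ is \emph{$K$-regular} if each $F_j$ depends only on $z_1,\dots,z_j$, equals $z_j$ when $|z_j|\ge K$, and satisfies $1/K\le\partial_jF_j\le K$, with $F_j$ and $\partial_jF_j$ both $K$-Lipschitz.
\end{definition}

\begin{theorem}\label{thm:sim}
Let $F$ be $K$-regular, with $K$ moderate and with components of complexity $S$. Let $g=\varphi(F)\prod_j\partial_jF_j$, and let $R\ge n$ be moderate. Put $\Lambda=(\log n)^{C_0}$, where $C_0$ exceeds a threshold depending only on $p$ and the exponents in these hypotheses. For either activation and all large $n$, there is a flow of type $(12,\Lambda)$ with $S(\theta)\le S\Lambda$ such that
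\[
\sup_{|x|\le R}|\log f_\theta(x)-\log g(x)|\le\frac1R,\qquad\|f_\theta-g\|_\infty\le\frac1R.
\]
\end{theorem}

Thus restricting a regular autoregressive model to affine layers costs twelve layers and a polylogarithmic factor in size. The approximation holds at every point of $\R^p$. We apply it to the following densities.

\begin{definition}\label{def:class}
For $\beta,B>0$, let $\mathcal H_k(\beta,B)$ be the set of densities on $\R^k$ with
\[
\|\sqrt f\|_{C^\beta(\R^k)}\le B,\qquad f(x)\le Be^{-|x|/B}.
\]
A density $f$ on $\R^p$ has \emph{structural dimension $d$}, with parameters $(\beta,B)$, if $f(x)=|\det Q|f_0(Qx)$ for an invertible matrix $Q$ and a density $f_0$ such that:
\begin{enumerate}
\item[(a)] $f_0(x)\le Be^{-|x|/B}$, and $f_0$ factorizes along a directed acyclic graph;
\item[(b)] each vertex $j$ and its parents lie in a set $I_j$ of at most $d$ coordinates whose marginal density belongs to $\mathcal H_{|I_j|}(\beta,B)$.
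\end{enumerate}
\end{definition}

Every member of $\mathcal H_p(\beta,B)$ has structural dimension $p$. Put
\[
\varepsilon_{n,d}=n^{-\beta/(2\beta+d)},\qquad r_n=(\log n/n)^{\beta/(2\beta+p)}.
\]
From now on $L$ is fixed and $\Lambda=(\log n)^{C_0}$, where $C_0\ge1$ is any fixed number above a threshold depending only on $p$.

\begin{theorem}\label{thm:approx}
Let $f$ have structural dimension $d$ with parameters $(\beta,B)$, and let $L\ge16$. For all large $n$ there is $\theta\in\Theta_n$ with
\[
S(\theta)\le\Lambda n\varepsilon_{n,d}^2,\qquad\KL(f\|f_\theta)\le\Lambda\varepsilon_{n,d}^2.
\]
If $f\in\mathcal H_p(\beta,B)$ and $d=p$, then $L\ge12$ suffices, and the same flow satisfies $\|f_\theta-f\|_\infty\le C\varepsilon_{n,p}$ with $C=C(p,\beta,B)$.
\end{theorem}

The next theorem is our main result.

\begin{theorem}\label{thm:rates}
For either activation, the following hold with probability tending to one.
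\begin{enumerate}
\item[(a)] Let $J_n=0$. If $f_*\in\mathcal H_p(\beta,B)$ and $L\ge12$, then
\[
H(f_{\hat\theta},f_*)\le3\Lambda^2\varepsilon_{n,p}.
\]
If $f_*$ has structural dimension $d$ with parameters $(\beta,B)$ and $L\ge16$, the same bound holds with $\varepsilon_{n,d}$.
\item[(b)] Let $J_n$ be given by \eqref{eq:J}. If $f_*\in\mathcal H_p(\beta,B)$ and $L\ge12$, then
\[
\|f_{\hat\theta}-f_*\|_\infty\le C\varepsilon_{n,p}+2\|\tilde f_n-f_*\|_\infty,\qquad C=C(p,\beta,B).
\]
\end{enumerate}
The convergence is uniform in $f_*$ for fixed $\beta$, $B$ and $Q$.
\end{theorem}

The estimator in (a) uses no knowledge of $\beta$, $B$, $d$, $Q$ or the graph. In (b), take as pilot a kernel estimator with a compactly supported, piecewise polynomial kernel of order at least $\beta$ and bandwidth $(\log n/n)^{1/(2\beta+p)}$. The usual bias bound and the deviation bound of \citet{gine2002} give
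\begin{equation}\label{eq:pilot}
\|\tilde f_n-f_*\|_\infty\le Cr_n\quad\text{with probability tending to one},
\end{equation}
so the flow converges in sup norm at rate $r_n$. For large $B$, our classes contain the standard families of bump perturbations of a smooth density. The classical lower-bound arguments \citep[Chapter 2]{tsybakov2009} therefore apply, and $\varepsilon_{n,d}$ and $r_n$ cannot be improved by any estimator in their respective losses.

\begin{theorem}\label{thm:mpd}
Use the softplus activation, and run \eqref{eq:rec} on all weights from $\theta_0=\hat\theta$, with $0<\eta_0\le e^{-\Lambda^3}$. The following limits hold in probability.
\begin{enumerate}
\item[(a)] In either setting of Theorem~\ref{thm:rates}(a), with $d=p$ in the first,
\[
\Pi_n\{f:H(f,f_*)\le4\Lambda^2\varepsilon_{n,d}\}\to1.
\]
\item[(b)] In the setting of Theorem~\ref{thm:rates}(b), with a pilot satisfying \eqref{eq:pilot}, there is a constant $C$ such that
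\[
\Pi_n\Big\{f:\|f-f_*\|_\infty\le Cr_n,\ \sup_{x,y}|M_f(x,y)-M_{f_*}(x,y)|\le Cr_n\Big\}\to1.
\]
\item[(c)] In the setting of (b), suppose also that $\beta>1$, $c>0$ and $\nabla f_*\ne0$ on $\{f_*=c\}$. Let $C_1^*,\dots,C_k^*$ be the clusters of $f_*$ at level $c$. With $\Pi_n$-probability tending to one, $f$ has exactly $k$ retained clusters, and they can be labeled so that $\sum_j\lambda(C_j\triangle C_j^*)\le C_*r_n$, with $C_*$ independent of $n$.
\end{enumerate}
\end{theorem}

Part (b) also supplies the contraction hypothesis of Theorems 4 and 5 in \citet{bw2026}, with their abstract rate equal to $Cr_n$. The restriction on $\eta_0$ comes from a worst-case bound over $\Theta_n$. Under it the posterior is much narrower than the sampling error, so Theorem~\ref{thm:mpd} concerns contraction only.

\section{Applications}\label{sec:app}

We give two analytic examples, motivated by the experiments of \citet{bw2026}.

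\subsection{Data near a compact set}

Let $f_*$ be the convolution of a compactly supported distribution with a fixed isotropic Gaussian. Noisy concentric circles are an example. Then $\log f_*$ is a quadratic plus a cumulant generating function, and every derivative of the latter is bounded. Each derivative of $\sqrt{f_*}$ is therefore bounded by $\sqrt{f_*}$ times a polynomial, so $f_*\in\mathcal H_p(\beta,B)$ for every $\beta$ and a suitable $B$.

Given $\gamma>0$, choose a pilot of high enough order. The posterior of Theorem~\ref{thm:mpd}(b), built on twelve layers, then recovers the cluster tree at rate $n^{-1/2+\gamma}$. By Sard's theorem, part (c) applies at almost every level. The constants depend on the noise variance.

\subsection{Latent factors in unknown coordinates}

Suppose the features are an unknown invertible linear transformation of independent factors with densities in $\mathcal H_1(\beta,B)$. The structural dimension is one, after enlarging $B$. Penalized maximum likelihood with sixteen layers therefore has Hellinger rate $n^{-\beta/(2\beta+1)}$ up to logarithms, for every fixed $p$. If the factors form a Markov tree satisfying Definition~\ref{def:class} with $d=2$, the same estimator has rate $n^{-\beta/(2\beta+2)}$ up to logarithms. Adaptation to graphical structure was shown for a different, regression-based neural estimator by \citet{bos2024}.

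\section{Discussion}\label{sec:disc}

Over the classes considered here, affine layers cost at most logarithmic factors in statistical efficiency, and their number need not grow with the dimension or the sample size. We do not know whether twelve is the smallest number that gives uniform approximation at this rate.

Three limitations suggest further work. First, our approximating flows have large weights and deep inner networks, and the proofs say nothing about the flows that gradient descent finds. Second, the sup-norm rate uses a pilot and does not adapt to structural dimension. We do not know whether the estimator with $J_n=0$ is consistent in sup norm. Third, the learning rate in Theorem~\ref{thm:mpd} is far below those used in practice. Contraction at a learning rate that also gives coverage would require information on the conditioning of the trained flow.

\clearpage
\appendix
\begin{center}\LARGE\textbf{Supplementary Material}\end{center}

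\section{Proofs}

The constants $c,C>0$ may change from line to line.

\subsection{Proof of Theorem~\ref{thm:diverge}}

For a network $u$, let $u^\infty$ be the ReLU network with the same weights and no biases. It is positively homogeneous and Lipschitz. Since $|\sigma(t)-t_+|\le\log2$, induction over hidden layers shows that $u-u^\infty$ is bounded. These bounds are locally uniform in the weights. In particular $\ell_j^\pm=a_{j+1}^\infty(\pm e_j)$ exists and is continuous in $\theta$.

Fix a point of $\mathcal U$. Choose $j$ and signs $\omega_0,\omega_1,\omega_2$ with $\ell_j^{\omega_0}>0$, $\ell_{j+1}^{\omega_1}\ne0$ and $\ell_{j+2}^{\omega_2}\ne0$. The estimates below are uniform over a small neighborhood of this point.

For $Y\sim f_\theta$, let $x$ and $z$ be the input and output of the last layer. Then $z$ is standard normal and $x_i=m_i+e^{a_i}z_i$. The derivative of $\log f_\theta(Y)$ in the output bias of $m_i$ is $z_ie^{-a_i}$. Its derivative in the direction that rescales the output layer of $a_i$ is $(z_i^2-1)a_i$. That direction has bounded length, so
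\begin{equation}\label{eq:scorelow}
|s(Y;\theta)|\ge c\max_i\max\{|z_i|e^{-a_i},\,|z_i^2-1||a_i|\}.
\end{equation}

Let $E_t$ be the event that $|z_i|\le1$ for $i<j$, that $\omega_0z_j\in[t,t+1]$, and that $\omega_1z_{j+1}$, $\omega_2z_{j+2}$ and $z_{j+3}$ lie in $[2,3]$. Its probability is at least $ce^{-t^2}$. For large $t$, on $E_t$ the vector $x_{<j}$ is bounded and $ct\le\omega_0x_j\le Ct$. Hence $a_{j+1}\ge ct$ and $|m_{j+1}|\le Ct$, which give
\[
\xi:=\omega_1x_{j+1}\ge e^{ct},\qquad a_{j+2}=\ell_{j+1}^{\omega_1}\xi+O(t).
\]
If $\ell_{j+1}^{\omega_1}<0$, then $|z_{j+2}|e^{-a_{j+2}}\ge e^{c\xi}$. If $\ell_{j+1}^{\omega_1}>0$, then $\omega_2x_{j+2}\ge2e^{c\xi}-C\xi$, and so $|a_{j+3}|\ge c|x_{j+2}|-C\xi\ge ce^{c\xi}$. In both cases \eqref{eq:scorelow} yields
\[
\Pr\nolimits_\theta\{|s(Y;\theta)|\ge\exp(ce^{ct})\}\ge ce^{-t^2}\qquad\text{for all large }t.
\]
This proves that no positive moment is finite.

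Take $t=\sqrt{\log k}$. By a finite cover, $\Pr_\theta(|s|\ge k^2)\ge c/k$ for large $k$, uniformly over any compact $\mathcal K\subset\mathcal U$. On the event that $\theta_k$ eventually stays in $\mathcal K$, the conditional Borel--Cantelli lemma gives almost surely infinitely many steps of length at least $\eta_0k^2/(n+k-1)$. These lengths are unbounded, so the event has probability zero. A countable exhaustion of $\mathcal U$ by compact sets completes the proof. \qed

\subsection{Two lemmas on networks}

\begin{lemma}\label{lem:calc}
\begin{enumerate}
\item[(a)] Affine functions with moderate coefficients, $t_+$, the product of two variables, and $\dist(t,\Z)$ have complexity $1$.
\item[(b)] A composition of boundedly many functions of complexity $S$ has complexity $S$. So does a sum of functions of complexity $1$ with common exponents, if the number of terms is at most $S$ times a polylogarithmic factor.
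\item[(c)] Let $u(v,t)$ have complexity $S$ and increase in $t$ with slope at least $1/K$, where $K$ is moderate. Then its inverse in $t$ has complexity $S$.
\item[(d)] If $u(v,t)$ has complexity $S$ and $\partial_tu$ is Lipschitz with a moderate constant, then $\partial_tu$ has complexity $S$.
\item[(e)] Let $u$ have complexity $S$. Then so do $e^u$ if $\sup|u|$ is polylogarithmic; $\log u$ and $1/u$ if $1/K\le u\le K$; and $\Phi^{-1}(u)$ if $1/K\le u\le1-1/K$. Here $K$ is moderate.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A product is approximated on $[-M,M]^2$ to within $1/M$ with size and depth $O(1+\log M)$, by rescaling Proposition 3 of \citet{yarotsky2017}. For the distance we fold, as in \citet{telgarsky2016}. On $[-2^k,2^k]$, apply $t\mapsto|t|$ and then $t\mapsto|t-2^i|$ for $i=k-1,\dots,0$. These maps preserve the distance to $\Z$ and end in $[0,1]$, where it equals $\min(t,1-t)$.

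(b) The inner functions map a moderate cube into a moderate cube, on which the outer function has a moderate Lipschitz constant. It suffices to approximate each to a correspondingly higher accuracy. For sums, place the networks in parallel. Values are passed between networks, and carried through layers, by $t=t_+-(-t)_+$.

(c) Let $w(v,y)$ be the inverse. On a moderate cube, $|w|\le K(|y|+|u(v,0)|)\le M_1$ with $M_1$ moderate, and the slope bound gives $w$ a moderate Lipschitz constant. Fix a tolerance $\zeta$ with $1/\zeta$ moderate. Let $\hat u$ approximate $u$ to within $\zeta/(2K)$ for $v$ in the cube and $|t|\le M_1$. Set $t_0=0$ and
\[
t_i=t_{i-1}+2^{-i}M_1\,\mathrm{clip}_{[-1,1]}\big(2K\{y-\hat u(v,t_{i-1})\}/\zeta\big).
\]
If $|w-t_{i-1}|>\zeta$, the clipped factor is the sign of $w-t_{i-1}$. Induction gives $|w-t_i|\le2^{-i}M_1+\zeta$, so polylogarithmically many copies of $\hat u$ suffice.

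(d) Use the difference quotient with step $\zeta$, and approximate $u$ to within $\zeta^2$.

(e) On an interval $[-\ell,\ell]$ with $\ell$ polylogarithmic, Taylor polynomials of polylogarithmic degree approximate $\exp$ and $\Phi$ to within $1/M$. Horner's scheme evaluates them with polylogarithmically many products and moderate amplification of errors. Extend both functions outside the interval with slope one. They then have complexity $1$, and (c) applies to them. Finally, $1/u=\exp(-\log u)$.
\end{proof}

\begin{lemma}\label{lem:growth}
Let $\Lambda\ge\log n$. Fix an architecture with $L$ layers clamped at $\Lambda$, whose networks have at most $\Lambda$ hidden layers of width at most $n$. Suppose all entries of $\theta,\theta'$ are at most $2e^\Lambda$ in absolute value. There are $C,C'$, depending only on $p$ and $L$, such that with $\Gamma=e^{C'\Lambda^2}$,
\begin{gather}
\Gamma^{-1}\le\frac{1+|G_\theta(x)|}{1+|x|}\le\Gamma,\qquad|\log\det\partial G_\theta|\le pL\Lambda,\label{eq:g1}\\
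|\log f_\theta(x)-\log f_{\theta'}(x)|\le\Gamma(1+|x|)^C|\theta-\theta'|_\infty,\label{eq:g2}\\
\|f_\theta-f_{\theta'}\|_\infty+\|f_\theta-f_{\theta'}\|_1\le\Gamma|\theta-\theta'|_\infty.\label{eq:g3}
\end{gather}
\end{lemma}

\begin{proof}
Every weight matrix has $\ell^\infty$ operator norm at most $2ne^\Lambda\le e^{3\Lambda}$. Hence every network is $e^{C\Lambda^2}$-Lipschitz in its input. Its value and its Lipschitz constant in the weights are at most $e^{C\Lambda^2}(1+|x|)$. All scales lie in $[e^{-\Lambda},e^\Lambda]$. Induction over the layers gives \eqref{eq:g2} and the upper bound in \eqref{eq:g1}. Inverting each layer coordinate by coordinate gives the lower bound.

Along the segment $\theta_t$ from $\theta$ to $\theta'$, these bounds show that for almost every $t$,
\[
|\partial_tf_{\theta_t}(x)|\le e^{C\Lambda^2}(1+|G_{\theta_t}(x)|)^Cf_{\theta_t}(x)\,|\theta-\theta'|_\infty.
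\]
We have $f_{\theta_t}\le e^{pL\Lambda}\varphi(G_{\theta_t})$, and $G_{\theta_t}$ is standard normal under $f_{\theta_t}$. Taking the supremum and the integral in $x$ gives \eqref{eq:g3}, after enlarging $C'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sim}}

Increasing $R$ strengthens the conclusion, so assume $R\ge nK^p$. In Steps 1--3 we fix one pair $(x,y)=(x_k,y_k)$ and the value $v$ of the coordinates preceding it in center-out order. Write $F^{(1)}(x)$ and $F^{(2)}(x,y)$ for the two corresponding components of $F$, suppressing $v$. All bounds are uniform in $v$.

\paragraph{Step 1: three functions of one variable.}
Let $P=8R$. For $\nu>0$ and $x\in\R$, define
\[
A_\nu(t)=iP+F^{(2)}(\nu i,t-iP),\qquad\bar A_x(t)=iP+F^{(2)}(x,t-iP)
\]
on the block $|t-iP|\le P/2$, for each $i\in\Z$. Both maps equal the identity near the ends of each block. They are increasing $C^1$ bijections that preserve each block and move points by at most $2K$. These maps and their inverses have derivatives in $[1/K,K]$, and those derivatives are $K^4$-Lipschitz. The map $\bar A_x$ commutes with translation by $P$.

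For $h>0$ put $q_\pm=x/h\pm\dist(x/h,\Z)$. These are Lipschitz functions of $x$, and \emph{at every $x$ at least one of them is an integer}. Define
\begin{equation}\label{eq:three}
\begin{aligned}
t_1&=y+Pq_+,&t_2&=A_h(t_1)+Pq_-,\\
t_3&=A_{h/2}^{-1}(t_2)-Pq_+,\qquad&\tilde F(x,y)&=A_h(t_3)-Pq_-.
\end{aligned}
\end{equation}
Suppose first that $A_h$ and $A_{h/2}$ are replaced by $\bar A_x$. If $q_-\in\Z$, then $t_3=y+Pq_-$. If $q_+\in\Z$, then $t_3=\bar A_x^{-1}(\bar A_x(y)+Pq_-)$. In both cases the output is exactly $\bar A_x(y)$, for every $y$. This equals $F^{(2)}(x,y)$ for $|y|\le P/2$.

Now return to \eqref{eq:three} with $|y|\le R$. We have
\[
|t_1-Pq_+|\le R,\qquad|t_2-2Px/h|\le3R,\qquad|t_3-Pq_-|\le5R.
\]
If $i_1,i_2,i_3$ are the blocks containing $t_1,t_2,t_3$, it follows that $hi_1$, $hi_2/2$ and $hi_3$ are all within $2h$ of $x$. At the point where it is evaluated, each of the three maps therefore differs from its replacement by at most $2K^2h$, and their derivatives differ by at most $4K^5h$. The Lipschitz bounds and the chain rule give
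\begin{equation}\label{eq:step1}
|\tilde F-F^{(2)}|+|\log\partial_y\tilde F-\log\partial_yF^{(2)}|\le K^Ch\qquad(|y|\le R),
\end{equation}
with $C$ absolute.

\paragraph{Step 2: a function of one variable in two updates.}
Let $A$ be an increasing bijection whose derivative is $K^4$-Lipschitz and lies in $[1/K,K]$. For $\delta>0$, define $W_A(u,t)=(u',t')$ by
\[
u'=\delta u+A(t),\qquad t'=\delta^{-1}A'(r)(t-r),\quad\text{where }r=A^{-1}(u').
\]
The first update is affine in $u$ given $t$, and the second is affine in $t$ given $u'$. Both scales are positive, and their product is $A'(r)$. By the mean value theorem, $\delta u=A'(\xi)(r-t)$ for some $\xi$ between $r$ and $t$. Thus $|r-t|\le K\delta|u|$ and $t'=-uA'(r)/A'(\xi)$. Consequently
\begin{equation}\label{eq:step2}
\begin{gathered}
|u'-A(t)|=\delta|u|,\qquad|t'+u|\le K^6\delta u^2,\\
|\log A'(r)-\log A'(t)|\le K^6\delta|u|.
\end{gathered}
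\end{equation}
So $W_A$ approximates $(u,t)\mapsto(A(t),-u)$, together with its Jacobian determinant.

\paragraph{Step 3: one pair in eleven layers.}
Starting from $(x,y)$, perform the operations in the table. Odd layers update the right coordinate and even layers update the left one. In each use of $W$, the coordinate updated first plays the role of $u$. Each translation evaluates $q_\pm$ at the current value of the other coordinate, reversing its sign where the table shows $-x$.
\begin{center}
\begin{tabular}{cll}
Layers&Operation&Limit of the state as $\delta\to0$\\\hline
1&add $Pq_+$ on the right&$(x,\ t_1)$\\
2, 3&$W_A$ with $A=A_h$&$(A_h(t_1),\ -x)$\\
4&add $Pq_-$ on the left&$(t_2,\ -x)$\\
5, 6&$W_A$ with $A=A_{h/2}^{-1}$&$(x,\ A_{h/2}^{-1}(t_2))$\\
7&subtract $Pq_+$ on the right&$(x,\ t_3)$\\
8, 9&$W_A$ with $A=A_h$&$(A_h(t_3),\ -x)$\\
10&subtract $Pq_-$ on the left&$(\tilde F,\ -x)$\\
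10, 11&$W_A$ with $A(t)=-F^{(1)}(-t)$&$(-F^{(1)}(x),\ -\tilde F)$
\end{tabular}
\end{center}
The two updates in layer 10 act on the same coordinate given the same variables, so they form one update. Indeed, $(m,a)$ followed by $(m',a')$ equals $(m+m'e^a,a+a')$. The product of all the scales tends to $(F^{(1)})'(x)\,\partial_y\tilde F(x,y)$.

Let $|x|,|y|\le R$ and $h\le1$. Each limiting operation has Lipschitz constant at most $K+2P/h$, and each $\log A'$ is $K^5$-Lipschitz. In every use of $W$, the limiting value of $u$ is at most $7R$ in absolute value. Induction over the rows, using \eqref{eq:step2}, bounds the errors in the state and in the log-determinant by $(R/h)^C\delta$, provided this is at most one.

Choose $h$, and then $\delta$, to be sufficiently large fixed negative powers of $R$. By \eqref{eq:step1}, the output is within $R^{-3}$ of $-(F^{(1)},F^{(2)})$, and the log-determinant is within $R^{-3}$ of $\log\{(F^{(1)})'\partial_yF^{(2)}\}$.

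\paragraph{Step 4: all pairs in the same layers.}
Let $v_k$ denote the coordinates preceding $(x_k,y_k)$ in center-out order. Their positions lie between those of $x_k$ and $y_k$. A lower layer updating position $y_k$ can therefore read positions $x_k$ and $v_k$. An upper layer updating position $x_k$ can read positions $v_k$ and $y_k$.

After $l\le10$ layers, positions $v_k$ no longer hold their original values, but those values can be recovered from the current ones. Position $x_0$ is unchanged. Given the original $v_i$, the $l$ updates of pair $i$ are undone in reverse order by maps $z\mapsto m+e^az$, which yields the original $v_{i+1}$. We let the shifts and log-scales of pair $k$ first recover $v_k$ in this way and then act as in Step 3. This defines eleven alternating layers that treat all pairs at once.

If $p$ is even, let layer 12 be the identity. If $p$ is odd, apply $W_A$ once more, with $u$ in position $y_1$, with $t=x_0$, and with $A$ the first component of $F$. Its first update merges into layer 11, and its second is an upper layer. Its error is controlled by \eqref{eq:step2}.

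Call the resulting map $G^\circ$. For a fixed signed permutation matrix $O$, and for $|z|\le R$,
\begin{equation}\label{eq:ideal}
|G^\circ(z)-OF(z)|+\Big|\log\det\partial G^\circ(z)-\sum_j\log\partial_jF_j(z)\Big|\le CR^{-3}.
\end{equation}

\paragraph{Step 5: networks.}
Put $D(x,y)=F^{(2)}(x,y)-y$ and
\[
\pi(t)=P\dist(t/P+1/4,\Z)-P/4,\qquad\omega(t)=\min\{1,(2-8\dist(t/P,\Z))_+\}.
\]
On block $i$, we have $\pi(t)=t-iP$ for $|t-iP|\le2R$. The function $\omega$ equals one for $|t-iP|\le R$ and zero for $2R\le|t-iP|\le4R$. Since $D(x,y)=0$ for $|y|\ge K$,
\[
A_\nu(t)=t+\omega(t)\,D\big(\nu\{t-\pi(t)\}/P,\ \pi(t)\big).
\]
By Lemma~\ref{lem:calc}, the maps $A_h$, $A_{h/2}$ and $F^{(1)}$, their inverses, and the logarithms of their derivatives have complexity $S$, jointly in $(v,t)$. Every shift and log-scale of $G^\circ$ is built from these by a number of operations depending only on $p$, including the recovery of $v_k$. Each thus has complexity $S$. The log-scales are bounded by $2\log(K/\delta)$, which is polylogarithmic.

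For $|z|\le R$, all intermediate states lie in a moderate cube. On a slightly larger cube, the layers and log-scales have moderate Lipschitz constants. Replace each shift and log-scale by a ReLU network with error $1/M$ on that cube. For a sufficiently large moderate $M$, induction over the twelve layers shows that \eqref{eq:ideal} persists. No derivative of a network needs to be approximated, because the log-determinant is minus a sum of \emph{values} of log-scales.

For softplus, replace each unit $t_+$ by $\sigma(M't)/M'$. This changes a unit by at most $1/M'$, and the amplification through a network is moderate, so a moderate $M'$ suffices. Finally, the clamp changes a value $t$ by at most $e^{|t|-\Lambda}$, which is below $1/M$ on the cube when $C_0$ is large. For such $C_0$ we obtain a flow $G_\theta$ of type $(12,\Lambda)$ and size at most $S\Lambda$ that satisfies \eqref{eq:ideal}.

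\paragraph{Step 6: densities.}
We have $|F(z)-z|\le2K\sqrt p$ and $\varphi(OF)=\varphi(F)$. On the ball $|z|\le R$, \eqref{eq:ideal} thus gives $|\log f_\theta-\log g|\le CR^{-2}\le1/R$. As $g\le K^p$, it also gives $|f_\theta-g|\le CK^pR^{-2}\le1/R$ there.

The map $G_\theta$ is a homeomorphism with $|G_\theta(0)|<R/2$, and $|G_\theta|>R/2$ on the sphere $|z|=R$. The preimage of the ball of radius $R/2$ is connected, contains the origin and avoids that sphere. Hence $|G_\theta(z)|>R/2$ whenever $|z|>R$. For these $z$,
\[
f_\theta(z)\le e^{12p\Lambda-R^2/8},\qquad g(z)\le K^pe^{-R^2/8},
\]
and both are at most $1/R$ for large $n$. \qed

\subsection{Proof of Theorem~\ref{thm:approx}}

Write $\varepsilon=\varepsilon_{n,d}$, $b=\varepsilon^{1/\beta}$ and $\rho=(\log n)^2$, so that $b^{-d}=n\varepsilon^2$. Constants depending on $\beta$ or $B$ are eventually below $\log n$. They affect how large $n$ must be, but all the logarithmic exponents below depend only on $p$.

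\paragraph{Reduction.}
Permute the rows of $Q$ so that parents precede their children in center-out order. Change the sign of one row if necessary to make $\det Q>0$. Every matrix of determinant one is a product $L_0U_0L_1U_1$ of unit lower and upper triangular matrices \citep{strang1997}. Apply this to $(\det Q)^{1/p}Q^{-1}$ and invert. It follows that $x\mapsto Qx$ consists of four layers, starting with a lower one, with linear shifts and constant log-scales. These have bounded size and are represented exactly for large $\Lambda$.

Kullback--Leibler divergence is invariant under this map, and surplus layers can be identities. It thus suffices to treat $f=f_0$ with twelve layers. For $f\in\mathcal H_p(\beta,B)$ the four linear layers are unnecessary: use the complete graph in center-out order, and let every $I_j$ contain all coordinates.

\paragraph{Spline approximation.}
Fix $I=I_j$, with marginal density $f_I$. We use the following standard form of spline quasi-interpolation \citep[Chapter 12]{schumaker2007}. A function in a $C^\beta$ ball is within $Cb^\beta$, uniformly, of a tensor-product B-spline series of order $\lceil\beta\rceil+1$ and mesh $b$. Each coefficient is bounded by a constant times the supremum of the function within distance $Cb$ of the support of its B-spline.

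Apply this to $\sqrt{f_I}$, and keep only the terms supported in $[-\rho,\rho]^{|I|}$. By the tail bound, the discarded coefficients are at most $1/n$. The resulting spline $\psi$ has at most $Cn\varepsilon^2\rho^d$ terms and satisfies
\[
\|\psi-\sqrt{f_I}\|_\infty\le C\varepsilon,\qquad\|\psi-\sqrt{f_I}\|_2\le C\varepsilon\rho^{d/2}.
\]
Let $w$ be the trapezoidal density that equals $w_0=1/(2\rho+1)$ on $[-\rho,\rho]$ and vanishes outside $[-\rho-1,\rho+1]$. Put $q=\psi^2+n^{-2}\prod_{i\in I}w(x_i)$. Then
\begin{equation}\label{eq:q}
\|\sqrt q-\sqrt{f_I}\|_2\le C\varepsilon\rho^{d/2}.
\end{equation}

Write $y$ for coordinate $j$ and $v\in\R^k$ for its parents. Let $u(v,y)$ and $U(v)$ be the corresponding marginals of $\psi^2$. Define
\[
\tilde g_j(y\mid v)=\frac{u(v,y)+n^{-2}w_0^kw(y)}{U(v)+n^{-2}w_0^k}.
\]
This is a version of the conditional density of $y$ given $v$ under $q/\int q$. The claim is immediate for $v\in[-\rho,\rho]^k$. For other $v$, we have $u=U=0$ and the conditional density is $w$.

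The function $\tilde g_j$ and its distribution function are bounded and Lipschitz with constants at most $n^C$. Each of $U$ and $\int_{-\infty}^yu$ is a sum of $O(n\varepsilon^2\rho^d)$ products of univariate Lipschitz piecewise polynomials. Each factor has bounded degree and boundedly many pieces, and is constant on the two unbounded ones. It is therefore a sum of polynomials in clipped arguments and has complexity $1$. By Lemma~\ref{lem:calc}, the distribution function of $\tilde g_j$ has complexity $n\varepsilon^2$.

\paragraph{A regular triangular map.}
Put $\tau(y)=\varphi(\max\{|y|,\rho+1\})$ and $\kappa=\int\tau$. Both $\kappa$ and $\sup\tau$ are at most $e^{-\rho^2/2}$. Let
\[
g_j=(1-\kappa)\tilde g_j+\tau,\qquad F_j(v,y)=\Phi^{-1}\Big(\int_{-\infty}^yg_j(t\mid v)\,dt\Big).
\]
For $|y|\ge\rho+1$, the integral equals $\Phi(y)$, so $F_j=y$. For $|y|\le\rho+1$, we have $|F_j|\le\rho+1$ and $\partial_yF_j=g_j/\varphi(F_j)$. Both the numerator and the denominator lie in $[\varphi(\rho+1),n^C]$. It follows that $F$ is $K$-regular with $K=e^{C\rho^2}$.

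If $\bar y$ is $y$ clipped to $[-\rho-1,\rho+1]$, then $F_j(v,y)=F_j(v,\bar y)+y-\bar y$. The integral of $\tau$ is affine on that interval, so Lemma~\ref{lem:calc} shows that $F_j$ has complexity $n\varepsilon^2$. The density associated with $F$ is $g=\prod_jg_j$.

Apply Theorem~\ref{thm:sim} with $R=n$. For large $C_0$ it gives a flow with $S(\theta)\le\Lambda n\varepsilon^2\le n$, counting any linear layers. After deleting unused units and padding with zeros, $\theta\in\Theta_n$.

\paragraph{Uniform error.}
Suppose $f\in\mathcal H_p(\beta,B)$, and use the same $q$ for every $j$. Then $\prod_j\tilde g_j=q/\int q$. We have $\|q-f\|_\infty\le C\varepsilon$ and
\[
\Big|\int q-1\Big|\le2\|\psi-\sqrt f\|_\infty\|\sqrt f\|_1+\|\psi-\sqrt f\|_2^2+n^{-2}\le C\varepsilon.
\]
Also $\|g-\prod_j\tilde g_j\|_\infty\le n^Ce^{-\rho^2/2}\le1/n$. Hence $\|f_\theta-f\|_\infty\le C\varepsilon$.

\paragraph{Kullback--Leibler error.}
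Let $f_j$ be the conditional densities of $f$, and let $V_j$ be the parents of $j$, distributed under $f$. Replacing $f_j$ by $g_j$ one at a time, from last to first, gives
\[
H(f,g)\le\sum_j\big\{\E H^2\big(f_j(\cdot\mid V_j),g_j(\cdot\mid V_j)\big)\big\}^{1/2}.
\]
We have $H^2(g_j,\tilde g_j)\le2\kappa$. With subscripts denoting marginals, $q_{v,y}=q_v\tilde g_j$, and so
\[
\{\E H^2(f_j,\tilde g_j)\}^{1/2}=\big\|\sqrt{f_{v,y}}-\sqrt{f_v\tilde g_j}\big\|_2\le\|\sqrt{f_{v,y}}-\sqrt{q_{v,y}}\|_2+\|\sqrt{q_v}-\sqrt{f_v}\|_2.
\]
Marginalization does not increase these distances. By \eqref{eq:q}, $H^2(f,g)\le C\varepsilon^2\rho^d$.

Since $g\ge\prod_j\tau(x_j)$, we have $\log(f/g)\le C\rho^2+|x|^2/2$. Let $E=\{|x|\le\rho\}$. Apply the elementary inequality
\[
t\log t-t+1\le(2+\log_+t)(\sqrt t-1)^2
\]
to $t=f/g$ on $E$. Since $\int_E(f-g)\le\int_{E^c}g\le2H^2(f,g)+2\int_{E^c}f$, we obtain
\[
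\int_Ef\log(f/g)\le C\rho^2H^2(f,g)+2\int_{E^c}f\le C\varepsilon^2\rho^{d+2}.
\]
The region $\rho<|x|\le n$ contributes at most $1/n$, by the tail bound on $f$. Replacing $g$ by $f_\theta$ on $|x|\le n$ costs at most $1/n$. On $|x|>n$, \eqref{eq:g1} gives $\log(f/f_\theta)\le e^{C\Lambda^2}(1+|x|^2)$, and this region also contributes at most $1/n$. Therefore $\KL(f\|f_\theta)\le C\varepsilon^2\rho^{d+2}\le\Lambda\varepsilon^2$. \qed

\subsection{Proof of Theorem~\ref{thm:rates}}

We follow the standard argument for penalized likelihood \citep{barron1991,wong1995}. Round each weight of $\theta\in\Theta_n$ towards zero, on a grid of mesh $e^{-C\Lambda^2}$, and call the result $\theta^\circ$. For large $C$, Lemma~\ref{lem:growth} gives
\[
\sup_{|x|\le n}|\log f_\theta-\log f_{\theta^\circ}|\le1/n,\qquad H^2(f_\theta,f_{\theta^\circ})\le1/n.
\]
Let $\mathcal N_S$ be the set of rounded densities arising from $S(\theta)=S$. There are at most $(\Lambda+1)^{2pL}$ architectures, each with at most $C\Lambda n^2$ weights. Counting the positions and values of the nonzero weights gives $\log|\mathcal N_S|\le C(S+1)\Lambda^2$.

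For a fixed density $g$,
\[
\E\prod_{i=1}^n\sqrt{g(X_i)/f_*(X_i)}\le e^{-nH^2(g,f_*)/2}.
\]
Use Markov's inequality at probability $(ne^S|\mathcal N_S|)^{-1}$ for each $g\in\mathcal N_S$, and sum over $g$ and $S$. The total failure probability is at most $2/n$. Also $\max_i|X_i|\le n$ with probability tending to one. On the resulting event, simultaneously for all $\theta\in\Theta_n$,
\begin{equation}\label{eq:lower}
\frac1n\sum_i\log\frac{f_*}{f_\theta}(X_i)\ge\frac12H^2(f_\theta,f_*)-\frac{C\{S(\theta)+1\}\Lambda^2}n.
\end{equation}

Let $\theta^*$ be the approximation to $f_*$ from Theorem~\ref{thm:approx}, and write $\varepsilon=\varepsilon_{n,d}$. Put $Z=\sum_i\log(f_*/f_{\theta^*})(X_i)$. Then $\E Z_-\le\E e^{-Z}\le1$, so $\E Z_+\le\Lambda n\varepsilon^2+1$. By Markov's inequality, $Z/n\le\Lambda^4\varepsilon^2$ with probability tending to one.

Compare the values of \eqref{eq:crit} at $\hat\theta$ and $\theta^*$. For large $n$, the size penalty absorbs the term proportional to $S(\hat\theta)$ in \eqref{eq:lower}. Thus
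\[
\frac12H^2(f_{\hat\theta},f_*)+J_n(\hat\theta)\le\frac Zn+\frac{\Lambda^3S(\theta^*)}n+\frac{C\Lambda^2}n+J_n(\theta^*)\le3\Lambda^4\varepsilon^2+J_n(\theta^*).
\]
With $J_n=0$ this proves (a). With \eqref{eq:J} it gives
\[
\|f_{\hat\theta}-\tilde f_n\|_\infty\le\sqrt3\,\varepsilon+\|f_{\theta^*}-\tilde f_n\|_\infty\le C\varepsilon+\|\tilde f_n-f_*\|_\infty,
\]
and (b) follows from the triangle inequality. All bounds depend on $f_*$ only through $\beta$, $B$ and $Q$. \qed

\subsection{Proof of Theorem~\ref{thm:mpd}}

We use the stopping argument from Theorem 3 of \citet{bw2026}, with constants supplied by Lemma~\ref{lem:growth}. Fix the data. With softplus, $f_\theta(x)$ is smooth in $\theta$. On the unit ball around $\hat\theta$, \eqref{eq:g1} and \eqref{eq:g2} give
\[
|s(x;\theta)|\le\Gamma(1+|x|)^C,\qquad f_\theta(x)\le\exp\{pL\Lambda-\tfrac12(|x|/\Gamma-1)_+^2\}.
\]
We may therefore differentiate under the integral, and the score has mean zero. By \eqref{eq:g1}, its second moment is at most $e^{C\Lambda^2}$.

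Stop the recursion when it first leaves the ball of radius $1/(n\Gamma)$ around $\hat\theta$. The stopped process is a martingale whose mean squared displacement is at most $\eta_0^2e^{C\Lambda^2}/(n-1)$. It converges almost surely. By Doob's inequality, the probability of stopping is at most
\[
\frac{n^2\Gamma^2\eta_0^2e^{C\Lambda^2}}{n-1}\le\frac1n
\]
for large $n$, because $\eta_0\le e^{-\Lambda^3}$. Outside this event the original recursion converges. By \eqref{eq:g3}, its limiting density is within $1/n$ of $f_{\hat\theta}$ in both sup norm and $L^1$. Theorem~\ref{thm:rates} now gives (a) and the sup-norm bound in (b). The bound on merge heights follows because $|M_f-M_{f_*}|\le\|f-f_*\|_\infty$.

For (c), choose $\delta_0\in(0,c)$ such that the compact set $\{|f_*-c|\le\delta_0\}$ contains no critical point. Flow along a smooth vector field that has positive inner product with $\nabla f_*$ on this set. This shows that the path components of $\{f_*\ge t\}$ correspond bijectively, by inclusion, as $t$ ranges over $[c-\delta_0,c+\delta_0]$. They are finite in number, since each such set is a compact $C^1$ manifold with boundary. Denote them by $C_j^*(t)$. The implicit function theorem gives $\lambda\{|f_*-c|\le\delta\}\le C\delta$ for $\delta\le\delta_0$.

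Suppose $\|f-f_*\|_\infty\le\delta:=Cr_n$, with $n$ so large that $2\delta\le1/\log n\le\delta_0-\delta$. Then
\[
\{f_*\ge c+\delta\}\subset\{f\ge c\}\subset\{f_*\ge c-\delta\}.
\]
Each $C_j^*(c+\delta)$ lies in a single cluster $C_j$ of $f$, and $C_j\subset C_j^*(c-\delta)$. The clusters $C_j$ are therefore distinct. Each contains a point with $f_*\ge c+\delta_0$, so it is retained. Conversely, a retained cluster contains a point with $f_*\ge c+\delta$, so it is one of the $C_j$.

Both $C_j$ and $C_j^*$ lie between $C_j^*(c+\delta)$ and $C_j^*(c-\delta)$. The sets $C_j\triangle C_j^*$ are thus disjoint subsets of $\{|f_*-c|\le\delta\}$, and their total measure is at most $C_*r_n$. \qed

\end{document}
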